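# A Short Proof of Detailed Balance for Gibbs Sampling in Open-Universe Stochastic Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

In an open-universe probability model, changing one variable can change which other variables exist. The Gibbs sampler of Arora, de Salvo Braz, Sudderth and Russell (2010) handles this by keeping one part of the current world, the *core*, and rebuilding the rest for each value of the sampled variable. This paper gives a simpler proof of their theorem that the sampler satisfies detailed balance. The core is the output of a search that reads only the core, so no change elsewhere can affect it. This observation replaces the path arguments of the original proof, and each kind of move is then balanced by one symmetric product. The proof covers the whole algorithm, including its Metropolis–Hastings moves, and allows continuous variables and zero probabilities.

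## 1 Introduction

A general purpose modelling language such as BLOG (Milch et al., 2005a) applies one inference engine to every model its users write. The engine must therefore be proved correct for models with infinitely many variables and with dependencies that vary from world to world. Arora et al. (2010) gave a Gibbs sampler for this setting and proved that it satisfies detailed balance. Most of their proof compares paths in the dependency graphs of two different worlds.

Our aim is to prove the same theorem, for the same algorithm, without such comparisons. Section 2 sets up contingent Bayesian networks. Section 3 reviews the earlier samplers and the ideas we borrow. Section 4 gives the proof, which does not rely on any result from these earlier papers.

## 2 Contingent Bayesian Networks

The definitions in this section follow Milch et al. (2005b) and Arora et al. (2010). A *contingent Bayesian network* (CBN) has a countable set of variables, each variable $Y$ having a domain $\mathrm{dom}(Y)$ and a decision tree $\mathcal T_Y$. Every node of the tree *mentions* finitely many variables. An internal node uses their values to select a branch, and a leaf uses them as parameters of a distribution on $\mathrm{dom}(Y)$.

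**Example 1.** *Two clusters have unknown means $M_1,M_2$, and two observations $O_1,O_2$ have unknown labels $Z_1,Z_2\in\{1,2\}$. The tree of $O_i$ tests $Z_i$ and ends at a leaf that mentions $M_{Z_i}$. The other trees mention no variables.*

An *instantiation* $\sigma$ gives a value $\sigma_Y$ to each $Y$ in a set $\mathrm{vars}(\sigma)$. Two instantiations are *compatible* if they agree wherever both are defined. We call $\sigma$ *self-supporting* if, for every $Y\in\mathrm{vars}(\sigma)$, it determines a path from the root of $\mathcal T_Y$ to a leaf and contains all variables mentioned on that path. These variables are the *parents* of $Y$ in $\sigma$. We write $\Lambda(\sigma,X)$ for the set of children of $X$, and $p_Y(\cdot\mid\sigma)$ for the distribution at the leaf. The probability of a finite self-supporting $\sigma$ is

$$p(\sigma)=\prod_{Y\in\mathrm{vars}(\sigma)}f_Y(\sigma),\qquad f_Y(\sigma)=p_Y(\sigma_Y\mid\sigma).\tag{1}$$

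As in Arora et al. (2010), the CBN is assumed well-defined; in particular, the parent graph of a self-supporting instantiation is acyclic.

Fix finite sets $Q$ and $E$ of query and evidence variables. A *state* is a finite self-supporting instantiation that contains $Q\cup E$, gives $E$ its observed values, and is minimal with these properties. Minimality amounts to saying that each of its variables has a directed path to $Q\cup E$. A state is *feasible* if $p(\sigma)>0$. Let $V(\sigma)=\mathrm{vars}(\sigma)-E$.

We use discrete notation, and explain at the end of Section 4 how to read it for continuous variables.

## 3 Related Work

Milch and Russell (2006) showed that queries can be answered by an ergodic Markov chain on states whose stationary distribution is proportional to $p$. Both samplers below are designed to have that stationary distribution.

### 3.1 Parent-Conditional Sampling

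New states are built by backchaining (Milch et al., 2005b; see also Wu et al., 2016). Let $\rho$ be an instantiation that contains $Q\cup E$ and respects the evidence. To *complete* $\rho$, request each variable of $Q\cup E$. On the first request for a variable $Y$, evaluate $\mathcal T_Y$, recursively requesting the variables mentioned along the way. Then give $Y$ the value $\rho_Y$ if there is one, and otherwise draw a value from the leaf. Variables never requested are dropped. We assume that completion halts almost surely, as it must for either sampler to be defined.

The result is a state compatible with $\rho$. It equals a given compatible state $\tau$ exactly when every draw agrees with $\tau$, since the recursion then visits just $Q\cup E$ and its ancestors in $\tau$. Hence

$$\Pr(\rho\text{ is completed to }\tau)=\prod_{Y\in\mathrm{vars}(\tau)-\mathrm{vars}(\rho)}f_Y(\tau).\tag{2}$$

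A *parent-conditional move* at $X$ replaces $\sigma_X$ by a draw from $p_X(\cdot\mid\sigma)$ and completes the result to a state $\tau$. The chain moves to $\tau$ with probability

$$\min\Bigg\{1,\ \frac{|V(\sigma)|}{|V(\tau)|}\prod_{Y\in\Lambda(\sigma,X)\cap\Lambda(\tau,X)}\frac{f_Y(\tau)}{f_Y(\sigma)}\Bigg\},\tag{3}$$

and otherwise stays at $\sigma$.

### 3.2 Gibbs Sampling

For $X$ with finite domain, Arora et al. (2010) instead build one candidate state for each value of $X$, all sharing the core of the current state, and choose among them by weight. Theirs is the only proof of correctness for this sampler that we know of. It has three stages:

1. The candidates have the same core, and $X$ has the same children in it. This takes an induction along paths for one inclusion, a separate argument for the reverse inclusion, and a third for the children (their Proposition 3).
2. A shortest-path argument shows that at most one variable can account for a given transition (their Proposition 4).
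3. The transition probability is written as an expectation over the unused candidates and divided by that of the reverse move.

We replace the first stage by the familiar principle that a deterministic procedure is unaffected by inputs it does not read. Milch and Russell (2006, Proposition 5) use this principle for a single decision tree. Our contribution is to apply it to the computation of the entire core.

The second stage disappears if one balances each kind of move separately, as in Green (1995). For the third we keep all candidates in the formula, as in the pseudo-prior method of Carlin and Chib (1995). The resulting symmetry is the one used by Douc et al. (2014, Lemma 6) for mixtures on a fixed product space, where there is no state-dependent core.

Related work on program traces includes the detach and regenerate operations of Venture (Mansinghka et al., 2014) and the convergence theorem of Handa et al. (2019). The latter takes as a hypothesis that the choice of variables to resample is reversible. Proposition 1 below proves a property of this kind for the core.

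## 4 Detailed Balance in Contingent Bayesian Networks

We first recall the core and show how to compute it without looking outside it. We then state the algorithm and prove detailed balance. Both definitions are due to Arora et al. (2010).

**Definition 1.** *In a state $\sigma$, the edge from a parent $Y$ to its child $Z$ is* contingent *on $X$ if the path through $\mathcal T_Z$ mentions $X$ strictly before it first mentions $Y$.*

Mentions at one node count as simultaneous. A language that orders them is also covered: precede the node by a trivial test on each of its variables, in that order.

**Definition 2.** *For $X\in V(\sigma)$, the set $\mathrm{core}(\sigma,X)$ consists of the variables other than $X$ from which $Q\cup E$ can be reached along zero or more edges, none contingent on $X$. Put $\Upsilon(\sigma,X)=\Lambda(\sigma,X)\cap\mathrm{core}(\sigma,X)$.*

Consider the following search in a state $\sigma$.

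> Mark the variables of $Q\cup E$. For each marked variable $Z$, taken in a fixed order, walk down $\mathcal T_Z$ from the root. At each node, including the leaf, mark the variables it mentions. If $X$ is among them, *abandon* this walk. Otherwise read their values and carry on.

Since $\sigma$ is self-supporting, the search marks only variables of $\sigma$. The walk for $Z$ marks exactly those parents whose edges to $Z$ are not contingent on $X$, and it is abandoned exactly when $Z$ is a child of $X$. So the marked variables other than $X$ form $\mathrm{core}(\sigma,X)$, and those with abandoned walks form $\Upsilon(\sigma,X)$. In particular, *every variable that the search reads is in the core*.

In Example 1, take $X=Z_1$, $Q=\{Z_1\}$ and $E=\{O_1,O_2\}$. The search abandons the walk for $O_1$ and finds the core $\{O_1,O_2,Z_2,M_{Z_2}\}$. The mean used by $O_1$ lies in the core precisely when $Z_1=Z_2$, yet the search never reads $Z_1$.

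**Proposition 1.** *Let $\sigma$ be a state, $X\in V(\sigma)$ and $C=\mathrm{core}(\sigma,X)$. Every state $\tau$ compatible with the restriction $\sigma|_C$ contains $C\cup\{X\}$ and satisfies*

$$\mathrm{core}(\tau,X)=C,\qquad \Upsilon(\tau,X)=\Upsilon(\sigma,X),\qquad f_Y(\tau)=f_Y(\sigma)\ \text{ for } Y\in C-\Upsilon(\sigma,X).$$

*Proof.* Run the search in $\sigma$ and $\tau$ side by side. As long as the runs coincide, the next variable to be read lies in both $C$ and $\mathrm{vars}(\tau)$, so it has the same value in both runs. They therefore coincide throughout: they mark the same variables, abandon the same walks, and end the other walks at the same distributions.

It remains to see that $X$ is marked. If it were not, no walk would be abandoned, and the marked variables would form a self-supporting part of $\sigma$ containing $Q\cup E$ but not $X$. This contradicts minimality. □

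Figure 1 gives one step of the sampler, which starts from a feasible state. The candidate $\sigma_v$ for the value $v$ has weight

$$w_v=\frac{f_X(\sigma_v)}{|V(\sigma_v)|}\prod_{Y\in\Upsilon(\sigma,X)}f_Y(\sigma_v).\tag{4}$$

> 1. Pick $X$ uniformly from $V(\sigma)$.
> 2. If $\mathrm{dom}(X)$ is finite, make a Gibbs move:
>    - (a) Let $a$ be the current value of $X$, and put $\sigma_a=\sigma$.
>    - (b) Independently for each $v\in\mathrm{dom}(X)-\{a\}$, restrict $\sigma$ to $\mathrm{core}(\sigma,X)$, add $X=v$, and complete the result to a state $\sigma_v$.
>    - (c) Move to $\sigma_b$ with probability $w_b/\sum_v w_v$.
> 3. Otherwise, make a parent-conditional move at $X$.

Figure 1: One step of the sampler of Arora et al. (2010, Figure 5).

Write $q(\sigma\to\tau)$ for the transition probability. The *flow* of an event in one step from $\sigma$ is $p(\sigma)$ times its probability, understood as zero if $\sigma$ is infeasible.

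**Theorem 1** (Arora et al., 2010)**.** *For all states $\sigma$ and $\tau$,*

$$p(\sigma)\,q(\sigma\to\tau)=p(\tau)\,q(\tau\to\sigma).$$

*In particular, $p$ is invariant under the sampler.*

*Proof.* Both sides are sums over the variable picked in step 1, so it suffices to balance the flows for one fixed $X$. For a state $\sigma$ containing $X$ and any set $C\subseteq\mathrm{vars}(\sigma)-\{X\}$, grouping the factors of (1) gives

$$\frac{p(\sigma)}{|V(\sigma)|}=k(\sigma)\,g(\sigma)\,f_X(\sigma)\,h(\sigma),\tag{5}$$

where

$$k(\sigma)=\prod_{Y\in C-\Lambda(\sigma,X)}f_Y(\sigma),\qquad
g(\sigma)=\prod_{Y\in\mathrm{vars}(\sigma)-C-\{X\}}f_Y(\sigma),\qquad
h(\sigma)=\frac1{|V(\sigma)|}\prod_{Y\in C\cap\Lambda(\sigma,X)}f_Y(\sigma).$$

For each kind of move we take $C$ to be the set of variables that the move keeps.

*Gibbs moves.* Call a family of states $(\sigma_v)_{v\in\mathrm{dom}(X)}$ a *slate* if $\sigma_v$ sets $X=v$ and all members have the same core $C$, with the same values on it. By Proposition 1, step 2 always builds a slate, $k$ is constant on any slate, and $w_v=f_X(\sigma_v)h(\sigma_v)$ whichever member is the current state. By (2) and (5), the flow of starting at $\sigma_a$, picking $X$, building a given slate and moving to $\sigma_b$ is

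$$\frac{p(\sigma_a)}{|V(\sigma_a)|}\ \prod_{v\ne a}g(\sigma_v)\ \frac{w_b}{\sum_v w_v}
\;=\;k\ \prod_v g(\sigma_v)\ \frac{w_a\,w_b}{\sum_v w_v},\tag{6}$$

with $0/0$ read as $0$. The right side is symmetric in $a$ and $b$. Summing over the slates that contain both $\sigma$ and $\tau$ balances the Gibbs moves.

*Parent-conditional moves.* Rejections leave the state unchanged, so only accepted proposals matter. Call two states $\sigma,\tau$ *neighbors* if both contain $X$ and they agree on $C=(\mathrm{vars}(\sigma)\cap\mathrm{vars}(\tau))-\{X\}$. A proposal from $\sigma$ contains $X$ by Proposition 1, so it is a neighbor. By (2), each neighbor $\tau$ is proposed with probability $p_X(\tau_X\mid\sigma)\,g(\tau)$.

For $Y\in C\cup\{X\}$, the evaluations of $\mathcal T_Y$ in $\sigma$ and $\tau$ coincide until $X$ is mentioned, because until then they read only variables of $C$. Thus $Y$ is either a child of $X$ in both states, or a child in neither and has the same distribution in both. By acyclicity, $X$ itself is of the second kind. It follows that $k(\sigma)=k(\tau)$, that $p_X(\tau_X\mid\sigma)=f_X(\tau)$, and that (3) equals $\min\{1,h(\tau)/h(\sigma)\}$. By (5), the flow of picking $X$ and then proposing and accepting $\tau$ is

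$$k\;g(\sigma)\,g(\tau)\;f_X(\sigma)\,f_X(\tau)\;\min\{h(\sigma),h(\tau)\}.\tag{7}$$

This is symmetric in $\sigma$ and $\tau$.

By (5), both (6) and (7) vanish when the starting state is infeasible, so they hold in that case too. Summing detailed balance over $\sigma$ gives invariance. □

**Continuous variables.** Suppose that the trees are measurable and that $p_Y$ is a density with respect to a $\sigma$-finite measure $\mu_Y$, which is counting measure for discrete $Y$. Split the slates and the pairs of neighbors into countably many classes according to $C$ and the variable sets of their members. Within a class, take one coordinate for each variable of $C-E$, and one for each variable outside $C$ in each member. Then (6) and (7) are densities with respect to the product of the corresponding measures $\mu_Y$. Reversing a move at most permutes these coordinates. By Tonelli's theorem, the same proof with integrals in place of sums shows that the measure $p(d\sigma)\,q(\sigma\to d\tau)$ is symmetric, which is detailed balance in this setting.

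## 5 Conclusions

Detailed balance for Gibbs moves in a CBN rests on one fact: the retained variables are selected by a search that reads nothing else. Every candidate therefore selects the same core, and the flow between any two candidates is the symmetric product (6). No comparison of paths and no uniqueness lemma is needed. Proposition 1 also derives, rather than assumes, that each candidate contains $X$ and the core. As in the original theorem, ergodicity is a separate property that depends on the model.

## References

Arora, N. S., de Salvo Braz, R., Sudderth, E. B., & Russell, S. (2010). Gibbs sampling in open-universe stochastic languages. *UAI*. arXiv:1203.3464.

Carlin, B. P., & Chib, S. (1995). Bayesian model choice via Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society B*, *57*, 473–484.

Douc, R., Maire, F., & Olsson, J. (2014). On the use of Markov chain Monte Carlo methods for the sampling of mixture models. arXiv:1404.0880.

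Green, P. J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika*, *82*, 711–732.

Handa, S., Mansinghka, V., & Rinard, M. (2019). Compositional inference metaprogramming with convergence guarantees. arXiv:1907.05451.

Mansinghka, V., Selsam, D., & Perov, Y. (2014). Venture: a higher-order probabilistic programming platform with programmable inference. arXiv:1404.0099.

Milch, B., Marthi, B., Russell, S., Sontag, D., Ong, D. L., & Kolobov, A. (2005a). BLOG: Probabilistic models with unknown objects. *IJCAI* (pp. 1352–1359).

Milch, B., Marthi, B., Sontag, D., Russell, S., Ong, D. L., & Kolobov, A. (2005b). Approximate inference for infinite contingent Bayesian networks. *AISTATS* (pp. 238–245).

Milch, B., & Russell, S. (2006). General-purpose MCMC inference over relational structures. *UAI* (pp. 349–358). arXiv:1206.6849.

Wu, Y., Li, L., Russell, S., & Bodik, R. (2016). Swift: Compiled inference for probabilistic programming languages. *IJCAI*. arXiv:1606.09242.
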